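\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rmax}{R_{\max}}

\title{\bf Weighted Difference Approximation without Ergodicity:\\ A Tauberian Theorem for Slow-Discounting\\ Markov Decision Processes and Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When decisions are frequent, the discount factor $\alpha$ is close to $1$ and value iteration is slow. Chow and Qin proposed to estimate the value function by a weighted difference of two successive iterates. They analyzed this estimate under an ergodicity assumption and left its removal open. In this paper, we determine exactly when the method works. Consider any Markov decision process (MDP) or zero-sum stochastic game with $n$ states, arbitrary action sets and bounded rewards, after a damping transformation that preserves the normalized value. We show that if the normalized finite-horizon values are accurate to $\epsilon$, then the normalized weighted difference is accurate to $O(n\sqrt\epsilon)$, whatever the discount factor and the transition probabilities. Consequently, the method converges uniformly in $\alpha$ if and only if the limit value exists. In particular, convergence of the averages of undiscounted value iteration forces convergence of its increments. For finite stochastic games we find the exact exponent of convergence. For all finite MDPs we recover a geometric bound of the form obtained by Chow and Qin, with one additional term that no post-processing of the iterates can remove.
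\end{abstract}

\section{Introduction}
Value iteration (VI) needs on the order of $1/(1-\alpha)$ steps to approximate the value function of a discounted MDP. This is prohibitive when the discount factor $\alpha$ is very close to $1$. Chow and Qin \cite{CQ} observed that the iterates $V_k$ carry the required information much earlier. Under an ergodicity assumption on all nonstationary policies, the weighted difference $(V_{k+1}-\alpha V_k)/(1-\alpha)$ has error $O((\alpha\beta)^k/(1-\alpha))$, with $\beta<1$ independent of $\alpha$. They left the elimination of this assumption as an open problem.

Without ergodicity, the long-run reward depends on the initial state. If, in addition, the action sets are infinite or two players move simultaneously, the average reward optimality equations may have no solution. The general theory for such models describes the \emph{averages} of VI. A weighted difference is an \emph{increment} of VI, and convergent averages ordinarily say nothing about increments. This paper shows that for dynamic programming on a finite state space they do.

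Our results, all for the damped model of Section~\ref{sec:setup}, are the following.
\begin{itemize}
\item We bound the error of the weighted difference by the square root of the error of the finite-horizon averages (Theorem~\ref{thm:main}). The constant is explicit and involves only the number of states and the size of the rewards and of the initial estimate. The square root cannot be improved.
\item We prove that the normalized weighted difference converges uniformly in $\alpha$ if and only if the limit value exists, and that this is also equivalent to convergence of the increments of undiscounted VI (Theorem~\ref{thm:tauber}). This covers all finite-state MDPs with arbitrary action sets and all finite stochastic games.
\item For finite stochastic games we remove the square root asymptotically. For $0<\delta<1$, the uniform error is $O(k^{-\delta})$ exactly when the normalized discounted values converge at rate $O((1-\alpha)^\delta)$ (Theorem~\ref{thm:rate}). For finite MDPs, the unnormalized error is $O((\alpha\beta)^k/(1-\alpha)+\alpha^k)$ (Theorem~\ref{thm:mdp}).
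\end{itemize}

\subsection{Related Literature}
For undiscounted MDPs with finitely many actions, Schweitzer and Federgruen \cite{SF} proved geometric convergence of aperiodic VI in the multichain case. Nonasymptotic bounds for damped or anchored iterations are given in \cite{LR,ZC}. A geometric rate for both the discounted and the undiscounted criterion is obtained in \cite{MSB}, when the optimal policy is unique, unichain and aperiodic. For games with simultaneous moves, successive approximations are studied in \cite{Fed} under conditions that guarantee stationary optimal strategies, and in \cite{AGNT} when the ergodic equation is solvable. Optimality equations for multichain robust MDPs are developed in \cite{WA}. If $\alpha=1$ and the limit value is the same in all states, convergence of the damped increments follows from the theory of averaged nonexpansive maps \cite{BBR}. That argument subtracts the limit value from the operator, and it fails when the limit value depends on the state.

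A second line of work concerns averages. Bewley and Kohlberg \cite{BK} proved that finite stochastic games have a limit value, and approximated the finite-horizon values up to $O(\log k)$. The limit value exists in several larger classes \cite{Ren,RS,BGV}, but not always \cite{Vig}. Ziliotto's Tauberian theorem \cite{Zil} states that the finite-horizon averages converge if and only if the normalized discounted values do; see \cite{Zil2} for other averages. We compare our results with these two lines as follows.
\begin{itemize}
\item We need no chain structure, no solution of the optimality equations and no constancy of the limit value. Theorems~\ref{thm:main} and~\ref{thm:tauber} need no algebraic or topological assumption either.
\item The existing Tauberian theorems pass from one average to another. Ours passes from averages to single increments, uniformly in the discount factor.
\end{itemize}

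The main tool is an analogue of Landau's inequality $\|f'\|^2\le4\|f\|\|f''\|$ that requires no bound on second differences. Its pigeonhole step is in the spirit of the arguments that bound the periods of sup-norm nonexpansive maps \cite{Nus}. Its three-term recursion is of a kind familiar from the study of averaged iterations \cite{CSV}. The scaling property \eqref{eq:scale} below is the one used in \cite{Zil}. The proof of Theorem~\ref{thm:rate} also adapts Kobayashi's comparison of difference schemes \cite{Kob}.

\subsection{Paper Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the main inequality. Section~\ref{sec:mix} relates it to an $\epsilon$-mixing time and proves the characterization. Section~\ref{sec:finite} gives the rates for finite models, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes. The two longer proofs are in the appendix.

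\section{Problem Setup}\label{sec:setup}
Let $\mathcal S$ be a set of $n$ states, and let $\mathcal A$ and $\mathcal B$ be arbitrary nonempty action sets. In state $x$, the actions $(a,b)$ yield a reward $R_{ab}(x)\in[-\Rmax,\Rmax]$, where $\Rmax>0$, and lead to state $y$ with probability $P_{ab}(x,y)$. The undiscounted Bellman operator on $\reals^n$ is
\[
T[V](x)=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\Big\{R_{ab}(x)+\sum_{y\in\mathcal S}P_{ab}(x,y)V(y)\Big\}.
\]
In an MDP, $\mathcal B$ is a singleton. In a robust MDP, $b$ selects the transition law. In a finite stochastic game, $\mathcal A$ and $\mathcal B$ are the simplices of mixed actions. Throughout, $\|\cdot\|$ is the sup-norm. The operator $T$ is nonexpansive. Since $\kappa T[V]$ and $T[\kappa V]$ differ only in their rewards,
\begin{equation}\label{eq:scale}
\|T[\kappa V]-\kappa T[V]\|\le|\kappa-1|\Rmax,\qquad\kappa\ge0.
\end{equation}

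For $\alpha\in(0,1)$, the value function $V^\star_\alpha$ is the fixed point of $V\mapsto T[\alpha V]$. We write $\lambda=1-\alpha$. The \emph{normalized value} is $v_\alpha=\lambda V^\star_\alpha$, and $\|v_\alpha\|\le\Rmax$. If $g=\lim_{\alpha\uparrow1}v_\alpha$ exists, it is called the \emph{limit value}. It is in general a nonconstant vector.

The following assumption is in force in the rest of the paper.
\begin{assumption}\label{as:lazy}
$P_{ab}(x,x)\ge1/2$ for all $x$, $a$ and $b$.
\end{assumption}
Every model can be brought to this form by a discounted version of Schweitzer's transformation \cite{Sch}. Keep the rewards, and replace $P$ by $(I+P)/2$ and $\alpha$ by $\tilde\alpha=2\alpha/(1+\alpha)$. The new operator satisfies $\tilde T[2\alpha V]=\alpha V+T[\alpha V]$, so the new value function is $(1+\alpha)V^\star_\alpha$. The normalized value and the optimal actions are unchanged. The transformation does not make the model ergodic, since every closed set of states remains closed.

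Put $F=T-I$. By Assumption~\ref{as:lazy}, $I+2F=2T-I$ is the Bellman operator of a model with transition probabilities $2P-I$. Hence
\begin{equation}\label{eq:lazy}
I+2F\ \text{ is nonexpansive.}
\end{equation}

\section{Weighted Difference Approximation and a General Error Bound}\label{sec:main}
We study the scheme of \cite{CQ}.
\begin{quote}
{\bf Weighted Difference Scheme} --- Choose $V_0\in\reals^n$ and compute $V_{k+1}=T[\alpha V_k]$ for $k\ge0$. Estimate $V^\star_\alpha$ by
\[
W_{k+1}=\frac{V_{k+1}-\alpha V_k}{1-\alpha}.
\]
\end{quote}
The initial vector $V_0$ does not depend on $\alpha$, and we put $R=\Rmax+2\|V_0\|$. With $s_k=1+\alpha+\dots+\alpha^{k-1}$, define the normalized weighted difference and the finite-horizon average by
\[
w_k=V_{k+1}-\alpha V_k=F[\alpha V_k],\qquad U_k=V_k/s_k .
\]
Both make sense for $\alpha=1$. For $\alpha<1$ we have $w_k-v_\alpha=(1-\alpha)(W_{k+1}-V^\star_\alpha)$.

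\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1]$, every $k\ge1$ and every $v\in\reals^n$ with $\|v\|\le R$,
\begin{equation}\label{eq:main}
\|w_k-v\|\le400\,n\,\Big(R\max_{k/2\le j\le k+1}\|U_j-v\|\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in the appendix.
\end{proof}

\begin{remark}
For $V_0=0$, the vector $U_k$ is a weighted mean of $w_0,\dots,w_{k-1}$. Inverting this averaging gives
\begin{equation}\label{eq:invert}
w_k=U_k+s_{k+1}(U_{k+1}-U_k).
\end{equation}
A direct estimate from \eqref{eq:invert} loses the factor $s_{k+1}$, which is of order $\min\{k,1/(1-\alpha)\}$. Theorem~\ref{thm:main} removes this factor.
\end{remark}

We will often use the effective horizon $t_k=\alpha s_k$, with $t_0=0$. It satisfies $t_{k+1}=\alpha(t_k+1)=t_k+\alpha^{k+1}$. Since $\alpha^k\le1/(1+\lambda k)$,
\begin{equation}\label{eq:t}
\frac{k}{2(1+\lambda k)}\le t_k\le\min\Big\{k,\frac\alpha\lambda\Big\},\qquad\tfrac12\le\alpha<1.
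\end{equation}

\section{Uniform Convergence and the $\epsilon$-Mixing Time}\label{sec:mix}
Following \cite{KS}, Chow and Qin measure mixing by the time that an average reward needs to approach its limit. Their definition uses one stationary optimal policy. Such a policy need not exist here, so we use the optimal finite-horizon averages.
\begin{definition}
The $\epsilon$-mixing time $\tau_\epsilon$ is the least integer $\tau\ge1$ such that $\|U_j-v_\alpha\|\le\epsilon$ for all $j\ge\tau$ and all $\alpha\in(0,1)$. It is infinite if there is no such integer.
\end{definition}
The worst error of the scheme over all discount factors is
\[
e_k=\sup_{0<\alpha<1}(1-\alpha)\|W_{k+1}-V^\star_\alpha\|=\sup_{0<\alpha<1}\|w_k-v_\alpha\|.
\]
For comparison, if the limit value $g$ exists, the same quantity for the plain iterate $V_k$ is at least $\|g\|$ for every $k$.

\begin{theorem}\label{thm:tauber}
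For all $k\ge2\tau_\epsilon$ we have $e_k\le400\,n\sqrt{R\epsilon}$. Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] the limit value exists;
\item[(ii)] $T^k[0]/k$ converges;
\item[(iii)] $\tau_\epsilon<\infty$ for every $\epsilon>0$;
\item[(iv)] $e_k\to0$;
\item[(v)] $T^{k+1}[V_0]-T^k[V_0]$ converges.
\end{itemize}
The limits in (i), (ii) and (v) are equal.
\end{theorem}
\begin{proof}
The bound is Theorem~\ref{thm:main} with $v=v_\alpha$. It gives (iii)$\Rightarrow$(iv).

Assume (iv). For fixed $k$, the vector $w_k$ is continuous in $\alpha\in(0,1]$, and it equals $T^{k+1}[V_0]-T^k[V_0]$ at $\alpha=1$. Every limit point of $v_\alpha$ as $\alpha\uparrow1$ is therefore within $e_k$ of this increment. This gives (i) and (v), with the same limit. Averaging and nonexpansiveness give (v)$\Rightarrow$(ii), again with the same limit.

By \cite[Theorem~1.2]{Zil}, for a nonexpansive operator satisfying \eqref{eq:scale}, $v_\alpha$ converges if and only if $T^k[0]/k$ does. This gives (i)$\Rightarrow$(ii).

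It remains to prove (ii)$\Rightarrow$(iii). This statement about averages is of the type considered in \cite{Zil2}, and we give a direct proof. Let $g$ be the limit in (ii), and fix $\eta\in(0,1/2]$. Comparing $tg$ with $T^{\lfloor t\rfloor}[0]$, we find a constant $C_\eta$ such that
\[
\|T^m[tg]-(t+m)g\|\le\eta^2(t+m)+C_\eta
\]
for all real $t\ge0$ and all integers $m\ge0$. Put $\xi_j=\alpha V_j$, so that $\xi_{j+1}=\alpha T[\xi_j]$. By \eqref{eq:scale} and induction on $m$, we have $\|\xi_{j+m}-\alpha^mT^m[\xi_j]\|\le\lambda Rm^2$. Also $|t_{j+m}-\alpha^m(t_j+m)|\le\lambda m^2$. Hence $d_j=\|\xi_j-t_jg\|$ satisfies
\[
d_{j+m}\le\alpha^md_j+\eta^2(t_j+m)+2\lambda Rm^2+C_\eta .
\]
Suppose that $\lambda\le\eta$, and let $M=\lceil\eta/\lambda\rceil\le2\eta/\lambda$. Then
\[
d_m\le(1+4R)\eta m+R+C_\eta\quad(m\le M),\qquad
d_{j+M}\le e^{-\eta}d_j+(2+8R)\eta^2/\lambda+C_\eta .
\]
The sum of $e^{-\eta l}$ over $0\le l<\lfloor j/M\rfloor$ is at most $\min\{\lambda j,2\}/\eta$. Thus $d_j\le C\eta\min\{j,1/\lambda\}+C'_\eta$, where $C$ depends only on $R$. By \eqref{eq:t},
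\[
\|U_j-g\|=d_j/t_j\le4C\eta+4C'_\eta\max\{1/j,\lambda\}.
\]
Given $\epsilon$, we can therefore choose $\alpha_0<1$ and $j_0$ such that $\|U_j-g\|\le\epsilon/2$ for $\alpha\ge\alpha_0$ and $j\ge j_0$. Since $U_j\to v_\alpha$ as $j\to\infty$, we get $\|U_j-v_\alpha\|\le\epsilon$ in this range. For $\alpha\le\alpha_0$, contraction gives $\|U_j-v_\alpha\|\le2R\alpha_0^j/(1-\alpha_0)$. Hence $\tau_\epsilon<\infty$.
\end{proof}

\begin{corollary}
Statements (i)--(v) hold for every finite-state MDP with arbitrary action sets, for every robust MDP with finite $\mathcal A$ and arbitrary $\mathcal B$, and for every finite stochastic game. They also hold whenever $T$ is definable in an o-minimal structure.
\end{corollary}
\begin{proof}
The limit value exists in the first class by \cite{Ren}, in the third by \cite{BK} and in the last by \cite[Theorem~3]{BGV}. In the second class, $v_\alpha$ is the maximum, over the finitely many maps $\mathcal S\to\mathcal A$, of the normalized values of MDPs controlled by the minimizer. Each of these converges.
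\end{proof}
Vigeral \cite{Vig} constructed a finite-state game with compact action sets and no limit value. For its damped version, all five statements fail.

\section{Convergence Rates for Finite Models}\label{sec:finite}
The operator of a finite stochastic game is semialgebraic. So is that of a robust MDP with finitely many actions and semialgebraic uncertainty sets. For a semialgebraic operator, $\|v_\alpha-g\|$ either vanishes near $\alpha=1$ or is asymptotic to a positive multiple of a positive rational power of $1-\alpha$ \cite{BK,BGV}. The next theorem shows that this power governs the scheme.

\begin{theorem}\label{thm:rate}
Let $T$ be semialgebraic, and let $0<\delta<1$. Then
\[
e_k=O(k^{-\delta})\quad\Longleftrightarrow\quad\|v_\alpha-g\|=O((1-\alpha)^\delta).
\]
If $\|v_\alpha-g\|$ has exact order $(1-\alpha)^\delta$, then $0<\limsup_kk^\delta e_k<\infty$.
\end{theorem}
\begin{proof}
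The implication from right to left is proved in the appendix. For the other statements, let $V=T^k[V_0]$ and $\alpha=k/(k+1)$. The $\alpha$-contraction $\alpha T$ has the fixed point $kv_\alpha$, so $\|kv_\alpha-V\|\le\|V-kF[V]\|$. The proof of Theorem~\ref{thm:tauber} shows that $\|T^{j+1}[V_0]-T^j[V_0]-g\|\le e_j$. Hence
\[
k\|v_\alpha-g\|\le2\|V-kg\|+ke_k\le2\|V_0\|+2\sum_{j<k}e_j+ke_k .
\]
Thus $e_k=O(k^{-\delta})$ implies $\|v_\alpha-g\|=O((1-\alpha)^\delta)$. The same holds with $o$ in place of $O$.
\end{proof}

In the setting of \cite{CQ}, classical tools give a finer bound. It also holds for finite turn-based games, where each coordinate of $T$ is a maximum or a minimum of finitely many affine functions.

\begin{theorem}\label{thm:mdp}
For every finite MDP or finite turn-based game and every $V_0$, there are $C<\infty$ and $\beta<1$ such that, for all $\alpha\in(0,1)$ and $k\ge1$,
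\begin{equation}\label{eq:mdp}
\|W_{k+1}-V^\star_\alpha\|\le C\Big(\frac{(\alpha\beta)^k}{1-\alpha}+\alpha^k\Big).
\end{equation}
In particular, $e_k=O(1/k)$.
\end{theorem}
\begin{proof}
A piecewise affine nonexpansive map has an invariant half-line \cite{Koh}: there is $h^\star$ with $T[h^\star+tg]=h^\star+(t+1)g$ for all $t\ge0$. Put $Y_k=\alpha V_k-t_kg$. Then
\[
Y_{k+1}=\alpha\big(T[t_kg+Y_k]-(t_k+1)g\big),\qquad\|Y_{k+1}-h^\star\|\le\alpha\|Y_k-h^\star\|+\lambda\|h^\star\|.
\]
So all $Y_k$ lie in a ball $\Omega$, centered at $h^\star$ and independent of $\alpha$. For $Y\in\Omega$ and large $t$, only actions that preserve the expectation of $g$ can be optimal in $T[tg+Y]$. Hence $S[Y]=T[tg+Y]-(t+1)g$ is independent of $t$ on $\Omega$ once $t$ is large. There are thus $k_0$ and $\alpha_0\in[1/2,1)$ such that $Y_{k+1}=\alpha S[Y_k]$ for $k\ge k_0$ and $\alpha\ge\alpha_0$. Outside this range, \eqref{eq:mdp} follows from the contraction property by enlarging $C$.

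The map $S$ fixes $h^\star$ and maps $\Omega$ into itself, and $2S-I$ is nonexpansive. Let $d(Y)$ be the distance from $Y$ to the fixed points of $S$. Split $\Omega$ into finitely many polytopes on which $S$ is affine. Use Hoffman's error bound \cite{Hof} on those that contain a fixed point, and compactness on the others. This gives $d(Y)\le C\|S[Y]-Y\|$ on $\Omega$. By \cite{CSV}, $\|S^{m+1}[Y]-S^m[Y]\|\le Cd(Y)/\sqrt m$. Hence $S^m$ halves $d$ for some fixed $m$, and $d(Y_{k+m})\le d(Y_k)/2+C\lambda$. With $\beta=2^{-1/m}$, we obtain
\[
\|Y_{k+1}-Y_k\|\le2d(Y_k)+C\lambda\le C(\beta^k+\lambda).
\]
Use this bound up to $k_1=\max\{k_0,\lceil\log\lambda/\log\beta\rceil\}$, and the contraction property of $\alpha S$ afterwards. Since $\alpha^{-k_1}$ is bounded, $\|Y_{k+1}-Y_k\|\le C\alpha^k(\beta^k+\lambda)$. Contraction also gives $\|Y_k-Y_\infty\|\le C\alpha^k$, where $Y_\infty=\lim_kY_k$. Now \eqref{eq:mdp} follows from the identity
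\[
\alpha(w_k-v_\alpha)=Y_{k+1}-Y_k+\lambda(Y_k-Y_\infty).
\]
The last claim holds because $\lambda\alpha^k\le1/k$.
\end{proof}

\begin{remark}
All upper bounds on the error extend to Q-functions. Let $Q_{k+1}=R_{ab}+\alpha P_{ab}V_k$ and $Q^\star=R_{ab}+\alpha P_{ab}V^\star_\alpha$. Then $(Q_{k+2}-\alpha Q_{k+1})/(1-\alpha)-Q^\star=\alpha P_{ab}(W_{k+1}-V^\star_\alpha)$.
\end{remark}

\section{Examples}\label{sec:ex}
\emph{The square root in Theorem~\ref{thm:main} is necessary.} Let $N\ge2$ be an integer and $k=N^2$. States $1$ and $2$ are absorbing, with rewards $1$ and $-1$. In state $3$ the maximizer either stays and receives $0$, or lets the minimizer choose between two actions. The first pays $1/N-1$ and moves to state $1$ with probability $1/k$. The second pays $1/N+1$ and moves to state $2$ with probability $1/k$. Otherwise the state is unchanged. For $\alpha=1$ and $V_0=0$ we have $V_j=(j,-j,z_j)$, where
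\[
z_{j+1}-z_j=\max\{0,\;N-|j-k|-z_j\}/N^2 .
\]
Since $\sum_j\max\{0,N-|j-k|\}=N^2$, we have $0\le z_j\le1$. With $v=g=(1,-1,0)$, the maximum in \eqref{eq:main} is at most $2/N^2$, whereas $\|w_k-g\|\ge1/(2N)$.

\emph{The second term in \eqref{eq:mdp} cannot be removed by any post-processing.} States $1$ and $2$ are absorbing with reward $0$. State $3$ has two actions, each of which stays with probability $1/2$. The first pays $0$ and otherwise moves to state $1$. The second pays $r\in\{0,1/4\}$ and otherwise moves to state $2$. From $V_0=(1,0,0)$,
\[
V_{j+1}(3)=\tfrac\alpha2V_j(3)+\max\{\tfrac12\alpha^{j+1},r\},\qquad V^\star_\alpha(3)=\frac r{1-\alpha/2}.
\]
If $1-\alpha\le1/(2k+2)$, then $\alpha^{k+1}\ge1/2$, and the two MDPs have the same iterates $V_0,\dots,V_{k+1}$. Their value functions differ by at least $1/4$. Any estimate computed from $\alpha$ and these iterates therefore has error at least $1/8$ on one of them. Taking $1-\alpha=1/(2k+2)$ shows that the order $1/k$ in Theorem~\ref{thm:mdp} is optimal among all such estimates.

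\section{Conclusions and Future Work}\label{sec:conc}
After damping, the weighted difference scheme needs no ergodicity. On a finite state space, its normalized error tends to zero uniformly in the discount factor precisely when the limit value exists. The number of iterations is controlled by an $\epsilon$-mixing time, and for finite games the exponent of convergence is known exactly. Geometric convergence that is uniform in $\alpha$ is impossible in general. We do not know the optimal dependence on $n$ in Theorem~\ref{thm:main}. The constants in Theorems~\ref{thm:rate} and~\ref{thm:mdp} depend on the model and are not explicit, and the endpoint $\delta=1$ of Theorem~\ref{thm:rate} is not settled here.

\section*{Appendix}
Both proofs rest on the following lemma. It says that a sequence whose chords hardly lengthen under time shifts cannot keep moving quickly inside a small set.

\begin{lemma}\label{lem:key}
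Let $c>0$, and let $G:\{1,2,\dots\}\to[0,\infty)$ be nonincreasing. Let $X_0,\dots,X_K\in\reals^n$ have diameter at most $D$ and satisfy $\|X_{j+1}-X_j\|\le c$. Suppose that for all $i<j$, with $h=j-i$,
\begin{align}
\|2(X_{j+1}-X_{i+1})-(X_j-X_i)\|&\le\|X_j-X_i\|+h^2G(h),\label{eq:Ha}\\
\|X_{j+s}-X_{i+s}\|&\le\|X_j-X_i\|+h^2G(h),\qquad0\le s\le h,\label{eq:Hb}
\end{align}
whenever the indices lie in $\{0,\dots,K\}$. Then, for every integer $1\le H\le K/4$,
\[
\|X_K-X_{K-1}\|\le\frac DH+64n^2\sum_{h=1}^H\Big(G(h)+\frac{3c}K\Big).
\]
\end{lemma}
\begin{proof}
Put $\mu=2c/K$ and $\Gamma(h)=2G(h)+3\mu$. For integers $0\le h\le2H$, define
\[
\psi(h)=\max_{h\le j\le K}\big\{\|X_j-X_{j-h}\|-\mu h(K-j)\big\}.
\]
Then $\psi(0)=0$, $0\le\psi\le D$ and $\psi(1)\ge\|X_K-X_{K-1}\|$. We claim that for each $1\le h<H$ there is an integer $d$ with $h/(4n)\le d\le h$ and
\begin{equation}\label{eq:convex}
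2\psi(h)\le\psi(h+d)+\psi(h-d)+h^2\Gamma(h).
\end{equation}
Let $j$ attain $\psi(h)$, and put $i=j-h$. From $0\le\psi(h)\le ch-\mu h(K-j)$ we get $j\ge K/2\ge2H$. Hence $i\ge h$, and all indices below are admissible.

If $h<2n$, take $d=1$ and use the identity
\[
3(X_j-X_i)=\big[2(X_j-X_i)-(X_{j-1}-X_{i-1})\big]+(X_j-X_{i-1})+(X_{j-1}-X_i).
\]
By \eqref{eq:Ha} and the definition of $\psi$,
\[
3\psi(h)+3\mu h(K-j)\le\psi(h)+\psi(h+1)+\psi(h-1)+3\mu h(K-j+1)+h^2G(h).
\]
This implies \eqref{eq:convex}.

If $h\ge2n$, put $q=\lfloor h/(2n)\rfloor\ge h/(4n)$. For each of the $2n+1$ shifts $s\in\{0,q,\dots,2nq\}$, the norm of $X_{j-s}-X_{i-s}$ is attained by one of the $2n$ signed coordinates. Two shifts $s<s'$ share a signed coordinate, so the norms of their chords add. Put $d=s'-s$. By \eqref{eq:Hb},
\begin{align*}
2\|X_j-X_i\|-2h^2G(h)&\le\|(X_{j-s}-X_{i-s})+(X_{j-s'}-X_{i-s'})\|\\
&\le\|X_{j-s}-X_{i-s'}\|+\|X_{j-s'}-X_{i-s}\|\\
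&\le\psi(h+d)+\psi(h-d)+2\mu h(K-j+h).
\end{align*}
This again implies \eqref{eq:convex}.

Define a convex function $B$ on $[0,2H]$ by $B(0)=B'(0)=0$ and $B''(u)=16n^2\Gamma(\lceil u/2\rceil)$. As $\Gamma$ is nonincreasing and $h+d\le2h$,
\[
B(h+d)+B(h-d)-2B(h)\ge16n^2\Gamma(h)d^2\ge h^2\Gamma(h).
\]
Let $A=D/H+B'(2H)$ and $\chi(h)=\psi(h)+B(h)-Ah$. Then $\chi(0)=0$, and $\chi(h)\le0$ for $H\le h\le2H$. For $1\le h<H$, \eqref{eq:convex} gives $2\chi(h)\le\chi(h+d)+\chi(h-d)$, so $h$ is not the largest maximizer of $\chi$. Therefore $\chi\le0$, and $\psi(1)\le A$. This is the stated bound.
\end{proof}

We note one consequence of the triangle inequality. If \eqref{eq:Ha} holds for all pairs with the error term $\Lambda h$, then each unit shift lengthens a chord by at most $\Lambda h/2$. Hence \eqref{eq:Hb} holds with the error term $\Lambda h^2/2$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
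We have $\|U_j\|\le R$ and $\|w_0\|\le R$. By \eqref{eq:scale},
\[
\|w_j\|=\|T[\alpha V_j]-\alpha T[\alpha V_{j-1}]\|\le\alpha\|w_{j-1}\|+(1-\alpha)\Rmax,
\]
so $\|w_j\|\le R$ for all $j$. Since $s_{j+1}=t_j+1$, the averages satisfy $U_{j+1}=U_j+u_j(U_j)$, where
\[
u_j(U)=\frac{F[t_jU]-U}{t_j+1},\qquad U+2u_j(U)=\frac{(I+2F)[t_jU]-U}{t_j+1}.
\]
By \eqref{eq:lazy}, the map $I+2u_j$ is nonexpansive.

Let $m=\lceil k/2\rceil$, $\sigma=s_m$ and $K=k+1-m$. Then $K\ge m\ge\sigma$ and $s_{k+1}\le s_{3m}\le3\sigma$. We apply Lemma~\ref{lem:key} to $U_m,\dots,U_{k+1}$. Let $D\le2R$ be the diameter of this sequence. By \eqref{eq:invert}, its steps have norm at most $c=2R/\sigma$.

Let $m\le i<j$, $h=j-i$ and $\kappa=t_j/t_i\in[1,1+h/\sigma]$. By \eqref{eq:scale},
\[
\|F[t_jU_i]-F[t_iU_i]\|\le(\kappa-1)(\Rmax+\|w_i\|)\le2Rh/\sigma .
\]
Moreover, $|1/s_{j+1}-1/s_{i+1}|\le h/\sigma^2$ and $\|w_i-U_i\|\le2R$. Hence $\|u_j(U_i)-u_i(U_i)\|\le4Rh/\sigma^2$. It follows that
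\[
\|2(U_{j+1}-U_{i+1})-(U_j-U_i)\|=\|(I+2u_j)(U_j)-(I+2u_i)(U_i)\|\le\|U_j-U_i\|+8Rh/\sigma^2 .
\]
Thus \eqref{eq:Ha} and \eqref{eq:Hb} hold with $G=8R/\sigma^2$. Since $3c/K\le6R/\sigma^2$, the lemma gives
\[
\|U_{k+1}-U_k\|\le D/H+900n^2RH/\sigma^2,\qquad1\le H\le K/4 .
\]
Let $H_0=\sigma\sqrt{D/R}/(30n)$. If $H_0\ge1$, take $H=\lceil H_0\rceil\le2H_0\le K/4$. If $H_0<1$, use $\|U_{k+1}-U_k\|\le D$. In both cases $\|U_{k+1}-U_k\|\le90n\sqrt{RD}/\sigma$. By \eqref{eq:invert},
\[
\|w_k-U_k\|\le270\,n\sqrt{RD}.
\]
Let $\epsilon\le2R$ be the maximum in \eqref{eq:main}. Then $D\le2\epsilon$ and $\|U_k-v\|\le\epsilon\le\sqrt{2R\epsilon}$. Since $271\sqrt2<400$, the theorem follows.\hfill$\square$

\medskip
\noindent{\bf Proof of the upper bound in Theorem~\ref{thm:rate}.}
Suppose that $\|v_\alpha-g\|=O(\lambda^\delta)$. Increasing $\delta$ if necessary, we may assume that it is rational. Put $p=1-\delta$. For $\alpha\le1/2$ the error is $O(2^{-k})$, so let $1/2\le\alpha<1$. Constants denoted by $C$ depend only on the model, $V_0$ and $\delta$.

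We use three standard facts \cite{BCR}. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function of a large variable $t$ has a Puiseux expansion, which may be differentiated term by term.

\emph{Step 1: rescaling.} For $k\ge1$ and $t\ge1/2$, define
\[
Y_k=\frac{\alpha V_k-t_kg}{t_k^p},\qquad\rho_t(Y)=t^\delta\big(F[tg+t^pY]-g\big),\qquad q_k=\alpha\Big(\frac{t_k}{t_{k+1}}\Big)^p=\alpha^\delta\Big(\frac{t_k}{t_k+1}\Big)^p.
\]
Then $Y_{k+1}=S_k(Y_k)$, where $S_k(Y)=q_k(Y+\rho_{t_k}(Y)/t_k)$. We have
\begin{equation}\label{eq:q}
q_k(1+1/t_k)=(t_{k+1}/t_k)^\delta,\qquad\frac p{t_k+1}\le1-q_k\le\frac1{t_k+1}.
\end{equation}
In this proof, put $u_k=S_k-I$. The map $S_k$ is a $q_k$-contraction. By \eqref{eq:lazy}, $I+2u_k=q_k(I+2\rho_{t_k}/t_k)-(1-q_k)I$ is nonexpansive.

Let $\hat v(t)=v_{t/(t+1)}$ and $Z(t)=t^\delta(\hat v(t)-g)$. The Bellman equation reads $F[t\hat v(t)]=\hat v(t)$, that is, $\rho_t(Z(t))=Z(t)$. The function $Z$ is bounded, semialgebraic and locally Lipschitz on $[1/2,\infty)$. Hence $\|Z'(t)\|\le C/t$ outside a finite set. By \eqref{eq:q}, $\|u_k(Z(t_k))\|\le C\alpha^k/t_k$, and so the fixed points of the maps $S_k$ are uniformly bounded.

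\emph{Step 2: bounds on the iterates.} Put $d_k=\|Y_k-Z(t_k)\|$. Then $d_{k+1}\le q_kd_k+C\alpha^k/t_k$. So $t_k^p\alpha^{-k}d_k$ increases by at most $Ct_k^{-\delta}$ in step $k$. Since $t_j\ge jt_k/k$ for $j\le k$, summation and \eqref{eq:t} give
\begin{equation}\label{eq:apriori}
d_k\le C\alpha^kk/t_k\le C\alpha^{k/2}.
\end{equation}
In particular, the $Y_k$ are uniformly bounded, and
\begin{equation}\label{eq:diam}
\|Y_j-Y_i\|\le C\alpha^{i/2},\qquad i\le j\le i+2t_i .
\end{equation}
For fixed $\alpha$, the quantity
\[
N=1+\sup_{k\ge1}t_k\alpha^{-k/2}\|Y_{k+1}-Y_k\|
\]
is therefore finite. We will bound it independently of $\alpha$.

\emph{Step 3: the graph of $\rho_t$ moves slowly.} We claim that for each radius $B$ there is $\gamma\in(0,1]$ with the following property. For all large $t$, all $\Delta\in(0,1]$ and all $\|Y\|\le B$, some $\tilde Y$ satisfies
\begin{equation}\label{eq:lift}
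\|\tilde Y-Y\|\le\Delta\,t^{-1-\gamma},\qquad\|\rho_{t+\Delta}(\tilde Y)-\rho_t(Y)\|\le2(1+\|\rho_t(Y)\|)\Delta/t .
\end{equation}
Let $f(t,\Delta,Y)$ be the least value of $\|\tilde Y-Y\|/\Delta$ subject to the second inequality. Replace it by $1$ if it exceeds $1$ or if no such $\tilde Y$ exists. Let $f(t)$ be its supremum over $\Delta$ and $Y$. Choose semialgebraic functions $\Delta(t)$ and $Y(t)$ with $f(t,\Delta(t),Y(t))\ge f(t)/2$.

Since $Y(t)$ is bounded, $\|Y'(t)\|=O(t^{-1-2\gamma})$ for some $\gamma\in(0,1]$. Since $\rho_t$ is $t$-Lipschitz and $\rho_t(Z(t))=Z(t)$, the semialgebraic function $r(t)=\rho_t(Y(t))$ is $O(t)$. Its Puiseux exponents are thus at most $1$, so $\|r'\|\le2(1+\|r(t)\|)/t$ on $[t,t+1]$ for large $t$. Hence $\tilde Y=Y(t+\Delta(t))$ satisfies the second inequality at $(t,\Delta(t),Y(t))$. This gives $f(t)=O(t^{-1-2\gamma})$ and proves the claim.

Now fix $k$ with $t=t_k$ large. Put $K=\lfloor t/2\rfloor$, $\theta=\alpha^{k/2}$ and $c=4N\theta/t$. Consider the window of indices $k+1-K,\dots,k+1$. In it $t/2\le t_j\le t+1$, and $\alpha^{-K}\le e^{1/2}$ by \eqref{eq:t}. So the steps of $(Y_j)$ in the window have norm at most $c$. By \eqref{eq:diam}, its diameter is at most $C\theta$.

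Let $i$ be in the window, and let $E$ satisfy $\|E\|\le B-1$ and $\|u_i(E)\|\le c$. Then $\|\rho_{t_i}(E)\|\le CN$. Applying \eqref{eq:lift} repeatedly, with $\Delta=\alpha^{j+1}\le C\theta$, gives points $E^i=E,E^{i+1},\dots,E^{k+1}$. We call them the \emph{transports} of $E$. They stay in the ball of radius $B$. They also satisfy $\|\rho_{t_j}(E^j)\|\le CN$, because the sum of $1/t_j$ over these steps is at most $1$. Since $u_j(E^j)=q_j\rho_{t_j}(E^j)/t_j-(1-q_j)E^j$ and $|q_{j+1}-q_j|\le C\theta/t^2$, we obtain
\begin{equation}\label{eq:transport}
\|E^{j+1}-E^j\|\le\omega:=CcK^{-\gamma},\qquad\|u_{j+1}(E^{j+1})-u_j(E^j)\|\le L:=Cc/K .
\end{equation}
We take $B=3B_0+1$, where $B_0$ bounds all the $Y_j$ and the fixed points of all the $S_j$. This radius is independent of $\alpha$, $k$ and $N$.

\emph{Step 4: the hypotheses of Lemma~\ref{lem:key}.} Let $i<j$ be in the window, and put $h=j-i$. Transport $Y_i$ to time $j$, and use that $I+2u_j$ is nonexpansive. This gives \eqref{eq:Ha} with the error term $2(\omega+L)h\le CcK^{-\gamma}h$. It follows that \eqref{eq:Hb} holds with the error term $CcK^{-\gamma}h^2$.

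For large $h$ we need a better estimate in \eqref{eq:Hb}. Let $1\le s\le h$, $m=\lceil K^{\gamma/2}\rceil$ and $\sigma=s/m$. Define $E_0=Y_i$ and, for $1\le l\le m$,
\[
E_l=E_{l-1}+\sigma z_l,\qquad z_l=u_i(E_l).
\]
The point $E_l$ exists, being the fixed point of the contraction $E\mapsto(E_{l-1}+\sigma S_i(E))/(1+\sigma)$. The same formula shows that its distance to the fixed point of $S_i$ does not increase with $l$. Hence $\|E_l\|\le3B_0$. With $z_0=u_i(Y_i)$, the vector $S_i(E_l)-S_i(E_{l-1})=(1+\sigma)z_l-z_{l-1}$ has norm at most $\sigma\|z_l\|$. Hence $\|z_l\|\le\|z_{l-1}\|\le c$. So each $E_l$ has transports $E_l^\nu$. For $\nu\le i+2h$ in the window, \eqref{eq:transport} gives
\[
\|E_l^\nu-E_l\|\le2\omega h,\qquad\|u_\nu(E_l^\nu)-z_l\|\le2Lh .
\]

Fix $a\in\{i,j\}$. For $0\le r\le s$ and $0\le l\le m$, put $J_{r,l}=Y_{a+r}-E_l^{a+r}$. For $r,l\ge1$, nonexpansiveness of $S_{a+r-1}$ and the definition of $E_l$ give, respectively,
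\[
\|J_{r,l}-z_l\|\le\|J_{r-1,l}\|+\omega+2Lh,\qquad\|J_{r,l}+\sigma z_l\|\le\|J_{r,l-1}\|+4\omega h .
\]
The vector $J_{r,l}$ is the mean of $J_{r,l}-z_l$ and $J_{r,l}+\sigma z_l$ with weights $\sigma/(1+\sigma)$ and $1/(1+\sigma)$. The function $\Phi(r,l)=(r-\sigma l)^2+r+\sigma^2l$ is the mean of $\Phi(r-1,l)$ and $\Phi(r,l-1)$ with the same weights. By concavity of the square root and induction on $r+l$,
\[
\|J_{r,l}\|\le\|Y_a-Y_i\|+c\sqrt{\Phi(r,l)}+r(\omega+2Lh)+(4l+2)\omega h .
\]
The initial cases $r=0$ and $l=0$ hold because $\|E_l-Y_i\|\le c\sigma l$ and $\|Y_{a+r}-Y_a\|\le cr$.

Take $r=s$ and $l=m$, so that $\Phi=s+s^2/m$. Comparing both $Y_{i+s}$ and $Y_{j+s}$ with $E_m$, we get
\begin{align*}
\|Y_{j+s}-Y_{i+s}\|-\|Y_j-Y_i\|&\le2c\big(\sqrt h+h/\sqrt m\big)+4Lh^2+18m\omega h\\
&\le Cc\big(\sqrt h+hK^{-\gamma/4}+h^2/K\big).
\end{align*}
Together with the first estimates of this step, this shows that \eqref{eq:Ha} and \eqref{eq:Hb} hold with
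\[
G(h)=Cc\Big(\min\{K^{-\gamma},h^{-3/2}\}+\frac{K^{-\gamma/4}}h+\frac1K\Big).
\]

\emph{Step 5: conclusion.} We have $\sum_h\min\{K^{-\gamma},h^{-3/2}\}\le CK^{-\gamma/3}$. Apply Lemma~\ref{lem:key} with $H=\lfloor\eta K\rfloor$, where $0<\eta\le1/4$. For large $t$, it gives
\[
t\,\theta^{-1}\|Y_{k+1}-Y_k\|\le C/\eta+CN\big(\eta+K^{-\gamma/4}\log K\big).
\]
Choose $\eta$ small and then a threshold $t_*$ large, so that the last term is at most $N/2$ whenever $t_k\ge t_*$. Both choices are independent of $\alpha$. For $t_k<t_*$, the left side is at most $Ct_*$ by \eqref{eq:diam}. Hence $N\le C+N/2$, so $N\le2C$.

By \eqref{eq:q}, $t_k(1/q_k-1)=1+O(\alpha^k)$. The bound on $N$ and \eqref{eq:apriori} now give
\[
\rho_{t_k}(Y_k)=\frac{t_k}{q_k}(Y_{k+1}-Y_k)+t_k\Big(\frac1{q_k}-1\Big)Y_k=Z(t_k)+O(\alpha^{k/2}),
\]
uniformly in $\alpha$ and $k$. Since $w_k=g+t_k^{-\delta}\rho_{t_k}(Y_k)$, this means $\|w_k-\hat v(t_k)\|\le C\alpha^{k/2}t_k^{-\delta}$.

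Finally, let $t_\infty=\alpha/\lambda$. Then $v_\alpha=\hat v(t_\infty)$ and $t_k=(1-\alpha^k)t_\infty$. As $\|\hat v'(t)\|\le Ct^{-1-\delta}$,
\[
\|\hat v(t_k)-v_\alpha\|\le C(t_k^{-\delta}-t_\infty^{-\delta})\le C\alpha^kt_k^{-\delta}.
\]
By \eqref{eq:t}, $\|w_k-v_\alpha\|\le C\alpha^{k/2}(1+\lambda k)^\delta k^{-\delta}\le Ck^{-\delta}$ for all $\alpha$ and $k$.\hfill$\square$

\end{document}
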